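# Learning from Equivalence Queries without Knowing the Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model is often improved by collecting the errors its users report and releasing a corrected model from the same class. Angluin's proper equivalence queries describe this cycle. Braverman, Livni, Mansour, Moran and Nissim (2026) showed that $O(\mathrm{Ldim}(\mathcal H))$ such queries suffice when counterexamples are generated symmetrically. Their learner must know the generator exactly, and they asked how this assumption can be relaxed.

We show that, for typical targets, it is enough that the generator has a short description. Let the class have Littlestone dimension $d$, let the target be drawn from any given prior, and let the generator be an unknown member of a family of size $2^K$. If the generators are induced by orders or decision trees, a proper learner succeeds with probability $1-\delta$ after $\mathrm{poly}(d,K,1/\delta)$ queries, observing nothing but counterexamples. The same holds for random counterexamples from an unknown distribution, provided their arrival times are observed. Both conditions are needed: worst-case targets can require $2^{K-1}$ queries, and typical targets can require $\Omega(\sqrt{K/\log K})$. The proofs use the teacher's replies to train a model of the teacher, in a way that keeps the target typical for that model.

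## 1 Introduction

The developer of a deployed system sees the failures that are reported, but rarely knows how they were selected. Users follow their own priorities, a test suite runs in its own order, and a verifier follows its own search heuristic. A theory of learning from reported failures should therefore allow the source of the reports to be unknown.

The standard abstraction of this process is learning from proper equivalence queries (Angluin, 1988). With worst-case counterexamples, finite automata and DNF formulas require superpolynomially many queries (Angluin, 1990). Natural counterexamples are far more useful. This was shown for random counterexamples by Angluin and Dohrn (2017), and for all *symmetric* generators by Braverman et al. (2026). In these results, however, the learner computes its queries from a complete description of the generator. We study what remains possible without that description.

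> **Learning from Equivalence Queries with an Unknown Adversary**
>
> The learner knows a finite class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, a prior $\pi$ on $\mathcal H$, and a family $\mathcal G$ of counterexample generators. The environment secretly fixes a generator in $\mathcal G$. A target $c\sim\pi$ is then drawn. In each round:
>
> - The learner submits $h\in\mathcal H$.
> - The generator either accepts $h$, which ends the interaction, or returns $(x,c(x))$ with $h(x)\ne c(x)$.
>
> The query $h=c$ is always accepted.

Consider singletons on $n$ points, with a teacher that returns the first disagreement in some order. If the order is known, querying the last singleton reveals the target. If it is unknown and the target is last, every wrong query is answered by its own point, and $\Omega(n)$ queries are needed. But few targets are near the end of any one order. Unless the target lies in the last $\delta$ fraction, a random query reveals it with probability at least $\delta$.

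This argument does not iterate. Once a counterexample has been received, the target need not be a typical member of the version space. There are classes and orders for which almost every target comes *last* in the version space of its own first informative counterexample. The learner must therefore learn something about the teacher. Yet it observes the teacher only through comparisons with the unknown target, so its knowledge of the two is entangled. Trying the candidate generators one at a time avoids this problem, at a cost exponential in their description length.

**Overview of our contributions.** We show that a polynomial cost suffices. Our main theorem covers every generator induced by a fixed order or decision tree, including all generators that return the simplest counterexample under some complexity measure. The learner is proper and uses no membership queries, unlabeled data or other side information. It follows that, under any prior, a single learner identifies most DFAs or most DNF formulas with polynomially many queries against every such teacher of polynomial description length.

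Our second theorem gives a sharper bound for random counterexamples from an unknown distribution, when the learner also sees how long each one took to arrive. Finally, we show that neither the assumption of a typical target nor the dependence on description length can be removed.

**Organization of the paper.** Section 2 defines the generators and states the results. Section 3 explains the proofs. Sections 4 and 5 discuss related work and further questions. Complete proofs are in the appendices.

## 2 Main Results

### 2.1 Unknown Counterexample Generators

**Definition 1.** A learner *$(q,\delta)$-learns $(\mathcal H,\pi)$ against $\mathcal G$* if it makes at most $q$ queries, all from $\mathcal H$, and for every generator in $\mathcal G$ it is accepted with probability at least $1-\delta$. The probability is over $c\sim\pi$ and the randomness of the learner and the generator.

The guarantee is worst-case over the generator, and the prior is arbitrary. Throughout, $\delta\in(0,1)$ and $K=\log_2|\mathcal G|$. We consider the two example families of symmetric generators given by Braverman et al.

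**Example 1 (Orders and decision trees).** A decision tree $T$ is a finite rooted tree whose internal nodes are labeled by instances and have one outgoing edge per label. Each hypothesis follows a path to a leaf. If $h$ and $c$ reach the same leaf, the reply $T(h,c)$ is acceptance. Otherwise $T(h,c)=(x,c(x))$, where $x$ labels the node at which the paths separate. Returning the first disagreement in a fixed order is the special case with one instance per level. If the tree separates all of $\mathcal H$, acceptance means exact identification.

**Example 2 (Timed random counterexamples).** Let $\mu$ be a distribution on a countable domain, and write $\Delta(h,c)=\{x:h(x)\ne c(x)\}$. After $h$ is deployed, instances drawn from $\mu$ arrive according to a Poisson process of rate one. The reply is $(x,c(x),\tau)$, where $x$ is the first instance in $\Delta(h,c)$ and $\tau$ is its arrival time. If $\mu(\Delta(h,c))=0$, the query is accepted.

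Here $x$ is an ordinary random counterexample. Instead of $\tau$, it suffices to observe the index $i$ of the first error in an i.i.d. sequence: the learner can take $\tau$ to be a sum of $i$ independent standard exponentials.

### 2.2 Statement of Results

The *Littlestone dimension* $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree, with an instance at each internal node and two distinct labels on its outgoing edges, all of whose root-to-leaf paths are realized by $\mathcal H$. It is at most $\log_2|\mathcal H|$.

> **Theorem 1 (Unknown orders and decision trees).** Let $\mathrm{Ldim}(\mathcal H)=d$, let $\pi$ be any prior, and let $\mathcal G$ be any family of $2^K$ decision trees. Some learner $(q,\delta)$-learns $(\mathcal H,\pi)$ against $\mathcal G$ with
> $$q=O\big((d+K+1)^9/\delta^5\big).$$

For a known generator, Braverman et al. obtain $O(d)$ queries in expectation. Running their learner for each member of $\mathcal G$ gives $O(2^Kd)$. To our knowledge, no bound polynomial in $d$ and $K$ was known. As in their theorem, our bound does not depend on the size of the class, the domain or the label space.

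The family need not be specified in advance.

**Corollary (One learner for all simple teachers).** Fix any encoding of decision trees by binary strings, such as programs. There is a learner, depending only on $\mathcal H$, $\pi$ and the encoding, with the following property. For every $\delta$ and every tree with an encoding of length $\ell$, it is accepted within $\mathrm{poly}(d,\ell,1/\delta)$ queries with probability at least $1-\delta$.

*Proof.* For $r=2,4,8,\dots$, run the learner of Theorem 1 with failure probability $1/r$ against the fewer than $2^{r+1}$ trees having encodings of length at most $r$. The first run with $r\ge\max\{\ell,1/\delta\}$ has the required guarantee. ∎

For $n$-state DFAs over a fixed alphabet, $d=O(n\log n)$. For $s$-term DNF formulas on $n$ variables, $d=O(ns)$. The corollary therefore gives polynomial query bounds for both classes.

> **Theorem 2 (Unknown distributions).** Let $\mathrm{Ldim}(\mathcal H)=d$, let $\pi$ be any prior, and let $\mathcal G$ be any family of $2^K$ timed random counterexample generators. Some learner $(q,\delta)$-learns $(\mathcal H,\pi)$ against $\mathcal G$ with
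> $$q=O\big(n+n^3K/\delta\big),\qquad n=O\big(d+\log(2/\delta)\big).$$

When $K=0$, the learner reduces to posterior sampling, which Bhatia (2021) analyzed for a known distribution. We next show that the form of these guarantees is forced.

> **Theorem 3 (Lower bounds).** The following hold under the uniform prior, both for families of orders and for families of timed random counterexample generators.
>
> **(a)** For every $N\ge2$ there are a class with $d=1$ and a family of $N$ generators such that every learner making at most $N/2$ queries fails with probability at least $1/2$ on some generator and target. Moreover, $(q,\delta)$-learning with $\delta<1/(2N)$ requires $q>N/2$.
>
> **(b)** For every $k\ge5$ there are a class of size $10k^2$ and a family with $K=O(k^2\log k)$ for which $(q,1/2)$-learning requires $q>k/5$.

By part (a), worst-case targets can cost $2^{K-1}$ queries, and the dependence on $\delta$ in Theorem 2 is optimal up to logarithmic factors. In part (b), $d=O(\log k)$, so polynomial dependence on $K$ is necessary. In particular, an unrestricted unknown order can force $\Omega(\sqrt{|\mathcal H|})$ queries on a random target.

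**Future Research.** Two extensions remain open. The first is to remove the arrival times from Theorem 2. The second is to cover arbitrary symmetric generators, including those that draw a fresh order for each query. Our proofs use more than symmetry: they use the fact that comparing $h$ and $g$ with the target says something about how $h$ and $g$ compare with each other. If the learner may request that comparison directly, symmetry suffices (see the end of Appendix B).

## 3 Proof Overview

### 3.1 Upper Bounds

Write $V_{x\to y}=\{h\in V:h(x)=y\}$. For nonempty $V$ and $y\ne y'$,

$$\text{at most one of }V_{x\to y},\,V_{x\to y'}\text{ has dimension }\mathrm{Ldim}(V), \tag{1}$$

since otherwise two shattered trees could be joined under $x$. Both proofs measure progress by the following observation of Braverman et al.

**Lemma 1.** Let $h,c$ be independent draws from one distribution on $V$, and fix a symmetric generator. With probability at least $1/2$, either $h$ is accepted or the counterexample $x$ satisfies $\mathrm{Ldim}(V_{x\to c(x)})<\mathrm{Ldim}(V)$.

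*Proof.* Consider the events that $h$ is rejected and $V_{x\to c(x)}$, respectively $V_{x\to h(x)}$, has full dimension. They are disjoint by (1) and equally likely by symmetry. ∎

It would thus suffice to sample from the posterior of the target. That posterior depends on the unknown generator.

#### 3.1.1 Timed Random Counterexamples

Suppose the learner knows the current posterior $p$, queries $h\sim p$, and receives a counterexample at time $\tau$. It now draws mock targets $g_1,\dots,g_m\sim p$. Using real queries, it simulates the reply that $h$ would have received under each mock target, stopping each simulation at time $\tau$. It then trains a predictor of the target from the reply, using only the mock targets whose replies arrived before $\tau$.

These training data depend on $c$ only through $\tau$. Moreover, $c$ is exchangeable with the mock targets, so its position in order of arrival is uniform. A Bayesian mixture over $\mathcal G$ has total logarithmic regret at most $\ln|\mathcal G|$ along this order. Its expected regret on $c$ is therefore at most $\ln|\mathcal G|/(m+1)$, which gives an accurate estimate of the next posterior.

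#### 3.1.2 Orders and Decision Trees

Without times, the learner cannot even tell which of two counterexamples is deeper in the tree. The targets consistent with the replies form a subtree, which we call the *cell*. The learner maintains several *pools* of hypotheses, one of which should cover most of the cell without being much larger. It samples all pools at a common rate, which grows by a factor $\rho$ in each stage.

When the cell shrinks, there are two cases.

- **The next sample hits the new cell.** The counterexamples to that sample separate it from all other possible cells that are hit. The corresponding version spaces are disjoint, so on average the ratio of pool mass to cell mass does not grow.
- **The next sample misses the new cell.** Then the last informative counterexample is still the deepest one. The learner can identify the sampled hypotheses that branch off before it and use them as mock targets. A majority vote over the consistent trees produces a new pool.

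Two devices make this work. First, pools are created only for counterexamples that an online forecaster failed to predict. There are $O(d+K)$ of these, and they include the ones needed with high probability. Second, the sampling region is fixed two stages in advance. The training sample for a counterexample is then independent of that counterexample.

### 3.2 Lower Bounds

Part (a) is the singleton example. For part (b), the hypotheses are secretly divided into $k$ groups, each containing $k$ decoys. The counterexample that points to the target also points to the decoys of its group. Querying a decoy eliminates only that decoy, and querying another group says almost nothing about the target's group.

## 4 Additional Related Work

For a known distribution, Angluin and Dohrn (2017) and Bhatia (2021) prove $O(\log|\mathcal H|)$ bounds, and Chase, Freitag and Reyzin (2024) prove an $O(d)$ bound. The last two papers also consider random targets, with the distribution still known. Głuch and Urbanke (2021) allow an unknown distribution, but their queries are improper and their guarantee is approximate. Ibarra and Jiang (1991) and Birkendorf, Böker and Simon (2000) learn automata from counterexamples that are smallest in a known order. Maass (1991) allows an unknown oblivious sequence, but his learner also sees the examples it classifies correctly. For proper learning from worst-case counterexamples, see Hellerstein et al. (2012) and Hanneke, Livni and Moran (2021).

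Our proofs use halving and the Standard Optimal Algorithm (Littlestone, 1988), weighted majority (Littlestone and Warmuth, 1994), leave-one-out arguments (Haussler, Littlestone and Warmuth, 1994), and the logarithmic-loss bound for Bayesian mixtures (see Yang and Barron, 1999).

## 5 Additional Directions for Future Research

We have not optimized the exponents in Theorem 1, and the correct dependence on $K$ is open in both models. Our results concern query complexity and make no claim about running time. It would be useful to find structured families of teachers that admit efficient implementations. Finally, both proofs use the correct label of each counterexample, which leaves bandit feedback open.

## References

- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- D. Angluin. Negative results for equivalence queries. *Machine Learning*, 1990.
- D. Angluin and T. Dohrn. The power of random counterexamples. *ALT*, 2017.
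- J. Bhatia. Simple and fast algorithms for interactive machine learning with random counter-examples. *JMLR*, 2021.
- A. Birkendorf, A. Böker and H. U. Simon. Learning deterministic finite automata from smallest counterexamples. *SIAM J. Discrete Math.*, 2000.
- M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.
- H. Chase, J. Freitag and L. Reyzin. Applications of Littlestone dimension to query learning and to compression. 2024. arXiv:2310.04812.
- G. Głuch and R. Urbanke. Adversarial robustness: What fools you makes you stronger. arXiv:2102.05475, 2021.
- S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
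- L. Hellerstein, D. Kletenik, L. Sellie and R. Servedio. Tight bounds on proper equivalence query learning of DNF. *COLT*, 2012.
- O. Ibarra and T. Jiang. Learning regular languages from counterexamples. *JCSS*, 1991.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- W. Maass. On-line learning with an oblivious environment and the power of randomization. *COLT*, 1991.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

## Appendix A. Proof of Theorem 1

Restrict $\mathcal H$ to the support of $\pi$ and fix a linear order on $\mathcal Y$. Let $T\in\mathcal G$ be the true tree. Put
$$D=d+1,\qquad \kappa=K+1,\qquad \rho=\frac{240D\kappa}{\delta},\qquad \lambda_j=\rho^j,\qquad Q=\frac{2100\,\rho^3D(D+\kappa)}{\delta^2}.$$

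### A.1 Cells and Branches

Let $\mathcal H_v$ be the set of hypotheses whose paths in $T$ pass through the node $v$. For a query $h$ and a counterexample $z=(x,y)$, define the *branch*
$$\mathrm{Br}(h,z)=\{g\in\mathcal H:T(h,g)=z\}.$$
A nonempty branch equals $\mathcal H_v$, where $v$ is the $y$-child of a node labeled $x$ on the path of $h$. Call that node the *fork* of $z$. For nonempty branches of $h$, write $z\prec z'$ if the fork of $z$ is closer to the root, or if the forks coincide and $z$ has the smaller label.

Fix the learner's randomness. Before acceptance, the *cell* is the set of targets that would have produced the replies seen so far. It always has the form $\mathcal H_v$. Indeed, a query outside $\mathcal H_v$ receives the same counterexample from every target in $\mathcal H_v$, so it leaves the cell unchanged. A query $h\in\mathcal H_v$ is either accepted or replaces the cell by $\mathrm{Br}(h,T(h,c))\subseteq\mathcal H_v\setminus\{h\}$.

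### A.2 Forecasts and Pools

**Forecasts.** For each $T'\in\mathcal G$, let $W(T')$ be the set of targets for which $T'$ explains all replies so far. Give $T'$ weight $2^{\mathrm{Ldim}(W(T'))}$, or zero if $W(T')$ is empty. Before a query $h$, a tree $T'$ of positive weight votes for the counterexample $z$ if $\{g\in W(T'):T'(h,g)=z\}$ is nonempty and has the same dimension as $W(T')$.

Any two branches take different constant values on the instance at the higher of their forks. By (1), each tree therefore casts at most one vote. The *forecast* is a counterexample of largest total vote, with ties broken by a fixed rule. A counterexample different from the forecast is a *surprise*.

**Lemma 2.** There are at most $3(d+K)$ surprises.

*Proof.* The total weight starts at most $2^{d+K}$, never increases, and is always at least $1$ because of $T$. At a surprise, at most half the weight voted for the actual reply, and every other tree loses at least half its weight. The total is thus multiplied by at most $3/4$. ∎

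**Pools.** Fix $h$, a set $U\subseteq\mathcal H$ and a rate $\lambda$. Let $B$ contain each $g\in U$ independently $\mathrm{Poisson}(\lambda\pi(g))$ times. For each nonempty branch $z$ of $h$, define
$$\mathcal G_z=\{T'\in\mathcal G:T'(h,b)=T(h,b)\text{ for all }b\in B\text{ with }T(h,b)\prec z\},$$
$$\mathrm{Pool}(h,z)=\{g\in U:T'(h,g)=z\text{ for more than half of the }T'\in\mathcal G_z\}.$$
The sets $\mathcal G_z$ decrease along $\prec$ and all contain $T$.

Let $\mathrm{Miss}(h)$ be the set of $g\in U$ that lie in a branch $\mathrm{Br}(h,z)$ disjoint from $B$ but do not belong to $\mathrm{Pool}(h,z)$. Let
$$\mathrm{Excess}(h)=\sum_z\pi\big(\mathrm{Pool}(h,z)\setminus\mathrm{Br}(h,z)\big),$$
where the sum is over the nonempty branches.

**Lemma 3.** $\mathbb E\,\pi(\mathrm{Miss}(h))\le K/\lambda$ and $\mathbb E\,\mathrm{Excess}(h)\le2\kappa^2/\lambda$.

*Proof.* For $g\in U\cap\mathrm{Br}(h,z)$, let $N_g$ be its multiplicity in $B$. Let $A_g$ be the event that $g\notin\mathrm{Pool}(h,z)$ and no other hypothesis of that branch occurs in $B$. This event is independent of $N_g$. Since $\Pr[N_g=1]=\lambda\pi(g)\Pr[N_g=0]$,
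$$\lambda\,\mathbb E\,\pi(\mathrm{Miss}(h))=\mathbb E\,\big|\{g:A_g\text{ holds and }N_g=1\}\big|.$$
The hypotheses counted on the right lie in distinct branches. Taken in the order $\prec$, each eliminates at least half of the remaining trees, and $T$ is never eliminated. There are therefore at most $K$ of them.

For the second bound, let $\mathrm{Err}(T')$ be the set of $g\in U$ such that $T'(h,g)\ne T(h,g)$ and $T(h,g)\prec z$ for some $z$ with $T'\in\mathcal G_z$. We claim that
$$\Pr[\pi(\mathrm{Err}(T'))>t]\le e^{-\lambda t}.$$
Take the first $z$ such that the errors of $T'$ in $U$, on branches preceding $z$, have mass greater than $t$. If no such $z$ exists, the event is impossible. Otherwise it requires $T'\in\mathcal G_z$, so $B$ must avoid all those errors. This proves the claim. A union bound and integration give
$$\mathbb E\max_{T'}\pi(\mathrm{Err}(T'))\le(1+\ln|\mathcal G|)/\lambda\le\kappa/\lambda.$$

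Now let $g\in\mathrm{Pool}(h,z)\setminus\mathrm{Br}(h,z)$, where $z=(x,y)$. Some tree answers $z$ on $(h,g)$, so $g(x)=y$. If $g$ reached the fork of $z$ in $T$, it would enter $\mathrm{Br}(h,z)$. Hence $T(h,g)\prec z$, and $g\in\mathrm{Err}(T')$ for each $T'\in\mathcal G_z$ with $T'(h,g)=z$.

Put $r(T')=\min\{|\mathcal G_z|:T'\in\mathcal G_z\}$. Then
$$\mathrm{Excess}(h)\le\sum_z\frac2{|\mathcal G_z|}\sum_{T'\in\mathcal G_z}\pi\{g\in\mathrm{Err}(T'):T'(h,g)=z\}\le2\sum_{T'}\frac{\pi(\mathrm{Err}(T'))}{r(T')}.$$
Because the $\mathcal G_z$ are nested, at most $s$ trees have $r(T')\le s$. Thus $\sum_{T'}1/r(T')\le1+\ln|\mathcal G|\le\kappa$, and the bound follows. ∎

### A.3 The Algorithm

Let $V_j$ be the set of hypotheses consistent with all counterexamples through stage $j$, with $V_j=\mathcal H$ for $j<0$.

The initial pool is $\mathcal H$, and it is *open* from stage $0$. A pool created at the end of stage $j$ is open from stage $j+2$. In each stage $i$ in which a pool $P$ is open, it is charged $\lambda_i\pi(P\cap V_{i-2})$. An open pool is *active* if its total charge, including the current stage, is at most $Q$.

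> **Algorithm: Unknown Tree.** For $j=0,1,2,\dots$:
>
> 1. Let $U_j$ be the intersection of $V_{j-2}$ with the union of the active pools.
> 2. Draw a sequence $\Pi_j$ of $\mathrm{Poisson}(\lambda_j)$ independent samples from $\pi$. Let $B_j$ be its subsequence in $U_j$. Query the members of $B_j$ in order and record the surprises.
> 3. For each query $h$ of stage $j-1$ whose reply $(x,y)$ was a surprise:
>    - Write $x_b$ for the instance returned on $b\in B_j$. Call $b$ *early* if $x_b\ne x$, or if $x_b=x$, $b(x)\ne h(x)$ and $b(x)<y$.
>    - Let $\mathcal G'$ consist of the trees with $T'(h,b)=(x_b,b(x_b))$ for every early $b$.
>    - Create the pool of all $g\in U_j$ such that $T'(h,g)=(x,y)$ for more than half of the $T'\in\mathcal G'$.
>
> Stop upon acceptance, or before exceeding $6(D+\kappa)Q$ queries.

Note that $U_j$ is determined at the end of stage $j-2$. We ignore the query limit until the end of the proof.

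### A.4 Analysis

All objects indexed by $j$ below are defined when there has been no acceptance through stage $j$. Let $S_j$ be the cell after stage $j$, with $S_{-1}=\mathcal H$, and set
$$a_{j+1}=\lambda_{j+1}\pi(S_j).$$
Let $\mathcal F_j$ be generated by $\Pi_0,\dots,\Pi_j$ and the replies through stage $j$. Let $\mathcal F_j^+$ additionally include all the later sequences $\Pi_i$. Conditional on either, $c$ has law $\pi(\cdot\mid S_j)$.

**Jumps.** Stage $j$ is a *move* if $S_j\ne S_{j-1}$. In that case $S_j=\mathrm{Br}(h_j,z_j)$, where $h_j\in B_j\cap S_{j-1}$ is the last query that changed the cell. A move is a *jump* if $S_j$ contains no member of $B_{j+1}$. When discussing stage $j$, we use Lemma 3 and its notation with $(U,\lambda,B)=(U_{j+1},\lambda_{j+1},B_{j+1})$.

If stage $j$ is a jump and $z_j=(x,y)$ was a surprise, the algorithm creates exactly $\mathrm{Pool}(h_j,z_j)$. To verify this, take $b\in B_{j+1}$.

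- Suppose $b$ leaves the path of $h_j$ above the fork of $z_j$. Then it leaves the path of $c$ at the same node, so $T(h_j,b)=(x_b,b(x_b))\prec z_j$. Also $x_b\ne x$, since $h_j$ and $c$ agree on $x_b$.
- Suppose $b$ reaches the fork. Since $b\notin S_j$, we have $b(x)\ne y$ and hence $x_b=x$. Then $T(h_j,b)\prec z_j$ exactly when $b(x)\ne h_j(x)$ and $b(x)<y$, and in that case $T(h_j,b)=(x,b(x))$.

So the early hypotheses are precisely those on earlier branches, and they are labeled correctly.

**The pool that follows the target.** Set $P_j=C_j=\mathcal H$ for $j<0$.

- If stage $j$ is a jump, let $P_j=C_j=\mathrm{Pool}(h_j,z_j)$ if $z_j$ was a surprise, and $P_j=C_j=\varnothing$ otherwise.
- If stage $j$ is not a jump, let $P_j=P_{j-1}$. Let $C_j$ consist of the members of $C_{j-1}$ consistent with all counterexamples $T(b,c)$ for $b\in B_{j+1}\setminus S_j$.

These counterexamples are the same for every $c\in S_j$. Hence $P_j$ and $C_j$ are determined by $\mathcal F_j^+$, and also by $\mathcal F_{j+1}$. By induction, $P_j\cap V_{j+1}\subseteq C_j$. A nonempty $P_j$ is a pool that is open in stage $j+3$, and its total charge through that stage is at most
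$$\Gamma_j=\sum_{i=-3}^{j}\lambda_{i+3}\pi(C_i).$$

Let $Z_j=S_j\cap\bigcap_{i<j}P_i$. Let $L_j\in\mathcal F_j$ be the event that the following hold for all $0\le i\le j$:

- **(L1)** There is no acceptance in stage $i$.
- **(L2)** If stage $i$ is a move, then $\rho a_i\ge1$.
- **(L3)** $\pi(Z_i)\ge\frac34\pi(S_i)$.
- **(L4)** $\Gamma_{i-1}\le Q$.

The event $L_{-1}$ always holds. On $L_j$, the pools $P_{j-2}$ and $P_{j-1}$ are active in stages $j+1$ and $j+2$, respectively. Since $S_j\subseteq V_j$,

$$Z_j\subseteq U_{j+1}\cap U_{j+2}\quad\text{on }L_j. \tag{2}$$

We will show that $L_j$ eventually fails, and that with high probability it fails because of acceptance. All sums below are over $j\ge0$.

**Lemma 4.** We have
$$\sum_j\mathbb E\big[\mathbf 1_{L_{j-1}}\min(1,a_j)\big]\le7D,\qquad \sum_j\mathbb E\big[\mathbf 1_{L_{j-1}}\min(1,\rho a_j)\big]\le12D.$$

*Proof.* Condition on $\mathcal F_{j-1}$ and suppose $L_{j-1}$ holds. The event $I_j$ that $\Pi_j$ meets $S_{j-1}$ has probability $1-e^{-a_j}$. Given $I_j$, the first such sample $h$ and the target are independent draws from $\pi(\cdot\mid S_{j-1})$.

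By (2) and (L3), $h\in U_j$ with probability at least $3/4$. Together with Lemma 1, this shows that with probability at least $1/4$, stage $j$ ends in acceptance or lowers the dimension of the cell. This can happen in at most $D$ stages, so
$$\sum_j\Pr[L_{j-1}\cap I_j]\le4D.$$
The first bound follows from $\min(1,a)\le1.6(1-e^{-a})$.

If $I_j$ does not occur, the cell is unchanged and $a_{j+1}=\rho a_j$. Therefore
$$\mathbf 1_{L_{j-1}}\min(1,\rho a_j)\le\mathbf 1_{L_{j-1}\cap I_j}+\mathbf 1_{L_j}\min(1,a_{j+1})+\mathbf 1_{L_{j-1}\setminus L_j}.$$
Summing and taking expectations gives at most $4D+7D+1\le12D$. ∎

Since $a_j\ge\lambda_j\pi(c)\to\infty$, Lemma 4 implies that almost surely there is a first stage $J$ at which $L_J$ fails. We say that the run *fails by* one of (L2)–(L4) if there is no acceptance in stage $J$ and that condition is violated for $i=J$.

A move in stage $j$ has conditional probability at most $a_j$. Hence

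$$\Pr[\text{failure by (L2)}]\le\sum_j\mathbb E\big[\mathbf 1_{L_{j-1}}a_j\mathbf 1_{\{\rho a_j<1\}}\big]\le12D/\rho. \tag{3}$$

**Lemma 5.** The probability of failure by (L3) is at most $48D\kappa/\rho$.

*Proof.* Let $E_j$ be the event that $L_{j-1}$ holds, $c\in Z_{j-1}$, stage $j$ is a jump, and $c\notin P_j$. We claim that on $L_{j-1}$,

$$\Pr[E_j\mid\mathcal F_{j-1}]\le\min(a_j,\kappa/\rho)\le\frac\kappa\rho\min(1,\rho a_j). \tag{4}$$

The bound $a_j$ holds because a jump is a move. For the other bound, condition also on $\Pi_j$. The set $U_{j+1}$ is already fixed, and $B_{j+1}$ is independent of $c$. On $E_j$, we have $c\in U_{j+1}$ by (2). Fix an entry $h$ of $B_j$ lying in $S_{j-1}$, and consider the targets for which this entry is $h_j$.

- If its reply is a surprise, $E_j$ implies $c\in\mathrm{Miss}(h)$. This set has expected mass at most $K/\lambda_{j+1}$.
- Suppose its reply is the forecast. All targets whose cell contains $h$ just before this query have the same transcript, and hence the same forecast $z$. Then $E_j$ requires that $c\in\mathrm{Br}(h,z)\cap U_{j+1}$ and that $B_{j+1}$ avoid this set. If the set has mass $s$, the expected contribution is $se^{-\lambda_{j+1}s}\le1/\lambda_{j+1}$.

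The expected number of entries $h$ is at most $a_j$. Dividing by $\pi(S_{j-1})$ gives $a_j\kappa/(\lambda_{j+1}\pi(S_{j-1}))=\kappa/\rho$, which proves (4). By Lemma 4, $\sum_j\Pr[E_j]\le12D\kappa/\rho$.

If the run fails by (L3) at $J=j$, then $\Pr[c\notin Z_j\mid\mathcal F_j]>1/4$. Whenever $L_{j-1}$ holds and $c\notin Z_j$, the event $E_i$ occurs for the first $i<j$ with $c\notin P_i$. Thus failure by (L3) has probability at most $4\sum_i\Pr[E_i]$. ∎

**Lemma 6.** The probability of failure by (L4) is at most $\delta/2$.

*Proof.* Define
$$M_j=\mathbf 1_{L_j}\frac{\pi(C_j)}{\pi(S_j)},\qquad R_j=M_j\mathbf 1_{\{j\text{ is a jump}\}},\qquad Y=\sum_j\mathbf 1_{L_j}\lambda_j\pi(S_j),$$
with $M_{-1}=1$. Since $1+\rho+\rho^2\le\rho^3$,

$$\Gamma_{J-1}\le\rho^3\big(1+Y\sup_jM_j\big). \tag{5}$$

*Stages without a jump.* Condition on $\mathcal F_{j-1}^+$. This fixes $B_j$ and $B_{j+1}$. We claim that the sets $C_j$ associated with distinct non-jump outcomes $S_j$ are disjoint.

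If $B_j$ misses $S_{j-1}$, there is only one outcome. Otherwise every outcome without acceptance is a move. Two distinct non-jump outcomes are then disjoint subtrees $\mathcal H_v,\mathcal H_{v'}$ containing members $b,b'$ of $B_{j+1}$, respectively. Let $x$ label the least common ancestor of $v$ and $v'$, and let $y\ne y'$ label the edges toward them. For targets in $\mathcal H_v$, the reply to $b'$ is $(x,y)$. For targets in $\mathcal H_{v'}$, the reply to $b$ is $(x,y')$. The two sets $C_j$ are therefore disjoint.

These sets lie in $C_{j-1}$, and each outcome has probability $\pi(S_j)/\pi(S_{j-1})$. Consequently,

$$\mathbb E[M_j-R_j\mid\mathcal F_{j-1}^+]\le M_{j-1}. \tag{6}$$

*Jumps.* By (L2), $R_j=0$ unless $L_{j-1}$ holds and $\rho a_j\ge1$. On that event, summing over the jump outcomes gives
$$\mathbb E[R_j\mid\mathcal F_{j-1}^+]\le1+\frac1{\pi(S_{j-1})}\sum_{h\in B_j\cap S_{j-1}}\mathrm{Excess}(h).$$
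Given $\mathcal F_{j-1}$, the samples $B_j$ and $B_{j+1}$ are independent. Lemma 3 thus yields $\mathbb E[R_j\mid\mathcal F_{j-1}]\le1+2\kappa^2/\rho$. By Lemma 4,
$$1+\sum_j\mathbb ER_j\le1+12D(1+2\kappa^2/\rho)\le13(D+\kappa).$$
By (6), $M_j-\sum_{i=0}^jR_i$ is a supermartingale. Stopping it when $M_j$ first exceeds $t$ gives

$$\Pr[\sup_jM_j>t]\le13(D+\kappa)/t. \tag{7}$$

*The sum $Y$.* On $L_j$, we have $Z_j\subseteq Z_{j-1}\subseteq U_j$, so $\pi(S_j)\le\frac43\pi(S_j\cap U_j)$. Also, $S_j$ contains no member of $B_j$.

Condition on $\mathcal F_{j-1}$ and $c$. The sets $\mathcal H_v\cap U_j$ along the path of $c$ are nested. If $\lambda_j\pi(S_j\cap U_j)>t$, then $\Pi_j$ avoids the smallest of these sets having mass greater than $t/\lambda_j$. This has probability at most $e^{-t}$. Since also $\lambda_j\pi(S_j)\le a_j$,
$$\mathbb E[\mathbf 1_{L_j}\lambda_j\pi(S_j)\mid\mathcal F_{j-1}]\le\tfrac43\mathbf 1_{L_{j-1}}\min(1,a_j).$$
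Lemma 4 gives $\mathbb EY\le10D$.

By (7) and Markov's inequality, with probability at least $1-\delta/2$ we have both $\sup_jM_j\le52(D+\kappa)/\delta$ and $Y\le40D/\delta$. Then (5) gives $\Gamma_{J-1}\le Q$. ∎

**Bounding the number of queries.** By (3) and Lemmas 5 and 6, the algorithm without a query limit is accepted except with probability at most
$$60D\kappa/\rho+\delta/2=3\delta/4.$$
By Lemma 2 there are at most $3(D+\kappa)$ pools. Summing over the stages that are started,
$$\sum_j\lambda_j\pi(U_j)\le A:=3(D+\kappa)Q.$$
Given the past, $|B_j|$ is Poisson with mean $\lambda_j\pi(U_j)$. The partial sums of $|B_j|-\lambda_j\pi(U_j)$ therefore form a martingale with second moment at most $A$. By Kolmogorov's inequality, more than $2A$ queries are made with probability at most $1/A\le\delta/4$.

The learner is thus accepted within its limit with probability at least $1-\delta$. The limit is $2A=O\big(D^4\kappa^3(D+\kappa)^2/\delta^5\big)$, which proves Theorem 1. ∎

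## Appendix B. Proof of Theorem 2

Identify each generator with its distribution, and let $\mu\in\mathcal G$ be the true one. Put
$$n=\big\lceil\max\{4d+4,\ 8\ln(8/\delta)\}\big\rceil,\qquad m=1+\big\lceil8n^2\ln|\mathcal G|/\delta\big\rceil.$$
For a distribution $p$ on $\mathcal H$, a query $h$, a reply $o=(x,y,\tau)$ and $\nu\in\mathcal G$, define
$$p_\nu(g\mid o)\ \propto\ p(g)\,\mathbf 1[g(x)=y]\,e^{-\tau\nu(\Delta(h,g))}.$$
If the target has law $p$, its posterior given $o$ is $p_\mu(\cdot\mid o)$.

**Simulating a mock target.** For any $g\in\mathcal H$, the set $\Delta(h,g)$ is the disjoint union of
$$D_1=\{x\in\Delta(h,c):g(x)\ne h(x)\},\qquad D_2=\{x\in\Delta(g,c):h(x)=c(x)\}.$$
Repeatedly querying $h$ and accumulating the arrival times produces a Poisson process of intensity $\mu$ on $\Delta(h,c)$. Run it until its first point in $D_1$ or until time $\tau$ is exceeded. Independently, do the same with $g$ and $D_2$. The learner can recognize both sets from the labeled counterexamples. If $g$ is accepted, the learner has succeeded; in the analysis we regard its process as empty and continue.

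The earlier of the two points, labeled by $g$, has the law of the reply to $h$ under the target $g$. The learner observes this reply exactly when its time is less than $\tau$. Given $h,g,\tau$, the law of this observation does not depend on $c$.

> **Algorithm: Unknown Distribution.** Start with $p=\pi$ and repeat $n$ times:
>
> 1. Query $h\sim p$. Stop if it is accepted. Otherwise receive $o=(x,y,\tau)$.
> 2. Draw $g_1,\dots,g_m\sim p$ independently. Simulate the reply $o_i$ to $h$ under the target $g_i$, up to time $\tau$. Let $I$ index the replies that arrive before $\tau$.
> 3. Define a distribution on $\mathcal G$ by $w(\nu)\propto\prod_{i\in I}p_\nu(g_i\mid o_i)$.
> 4. Replace $p$ by $p'=\sum_\nu w(\nu)\,p_\nu(\cdot\mid o)$.
>
> Stop before exceeding $13mn$ queries.

Again we first ignore the query limit. The *record* of a round is $(h,o,I,(g_i,o_i)_{i\in I})$.

**Lemma 7.** Suppose $c\sim p$ at the start of a round. If $h$ is rejected, the law of $c$ given the record is $p_\mu(\cdot\mid o)$. Moreover,
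$$\mathbb E\Big[\mathbf 1_{\{h\text{ rejected}\}}\,\mathrm{KL}\big(p_\mu(\cdot\mid o)\,\|\,p'\big)\Big]\le\frac{\ln|\mathcal G|}{m+1}.$$

*Proof.* The first claim holds because the simulated observations are independent of $c$ given $(h,o)$.

For the second, fix $h$, imagine that all simulations run to completion, and put $(g_0,o_0)=(c,o)$. The pairs $(g_i,o_i)$ for $0\le i\le m$ are then i.i.d. Let $F$ index those whose replies are counterexamples. Their times are almost surely distinct.

For $i\in F$, let $\hat p_i$ be the mixture in step 4 for the reply $o_i$, with weights computed from the pairs that arrive earlier. In particular, $\hat p_0=p'$ when $0\in F$. Multiplying in order of arrival, the normalizing constants telescope:
$$\prod_{i\in F}\hat p_i(g_i)=\frac1{|\mathcal G|}\sum_{\nu\in\mathcal G}\prod_{i\in F}p_\nu(g_i\mid o_i)\ge\frac1{|\mathcal G|}\prod_{i\in F}p_\mu(g_i\mid o_i).$$
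Given all the replies, the $g_i$ with $i\in F$ are independent with laws $p_\mu(\cdot\mid o_i)$, and $\hat p_i$ depends only on the earlier ones. Taking logarithms and expectations gives
$$\mathbb E\sum_{i\in F}\mathrm{KL}\big(p_\mu(\cdot\mid o_i)\,\|\,\hat p_i\big)\le\ln|\mathcal G|.$$
By exchangeability, each of the $m+1$ indices contributes equally. ∎

**Comparison with an ideal process.** In the ideal process, the target is redrawn from $p'$ after each round. The query and the target are then independent draws from $p$ in every round. Apply Lemma 1 with $V=\operatorname{supp}p$. Since $\operatorname{supp}p'\subseteq V_{x\to y}$, each round ends in acceptance or lowers the dimension of the support with conditional probability at least $1/2$. The probability of no acceptance is therefore at most
$$\Pr[\mathrm{Bin}(n,1/2)\le n/4]\le e^{-n/8}\le\delta/8.$$

The *state* after $t$ rounds consists of the records and the current target, or is a single absorbing state after acceptance in step 1. Let $\alpha_t$ and $\beta_t$ be its laws in the real and ideal processes, so $\alpha_0=\beta_0$. Let $\Psi$ be the transition kernel of a real round.

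We use the Hellinger distance $H(\alpha,\beta)=\|\sqrt\alpha-\sqrt\beta\|_2$. It is a metric, does not increase under a common kernel, and satisfies $H^2\le\mathrm{KL}$. The laws $\beta_{t-1}\Psi$ and $\beta_t$ agree on the records. They differ only in the conditional law of the target, which is $p_\mu(\cdot\mid o)$ in the first and $p'$ in the second. By Lemma 7,
$$H(\alpha_t,\beta_t)\le H(\alpha_{t-1}\Psi,\beta_{t-1}\Psi)+H(\beta_{t-1}\Psi,\beta_t)\le H(\alpha_{t-1},\beta_{t-1})+\sqrt{\frac{\ln|\mathcal G|}{m+1}}.$$
Hence $H(\alpha_n,\beta_n)\le\sqrt{\delta/8}$. Every event $E$ satisfies $\sqrt{\alpha_n(E)}\le\sqrt{\beta_n(E)}+H(\alpha_n,\beta_n)$. The real process therefore fails with probability at most $\delta/2$.

**Bounding the number of queries.** In a round whose first query is rejected, $s=\tau\mu(\Delta(h,c))$ is a standard exponential conditional on the past. Each of the $2m$ simulated processes uses one final query, and one more for each point discarded before time $\tau$. Every discarded point lies in $\Delta(h,c)$. Given $s$, their number in this round is thus dominated by $\mathrm{Poisson}(2ms)$.

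Let $N$ be the total number of discarded points, and put $\theta=\ln(1+1/(4m))\ge1/(5m)$. Then $\mathbb Ee^{\theta N}\le(\mathbb Ee^{s/2})^n=2^n$, so
$$\Pr[N>10mn]\le2^ne^{-2n}\le\delta/8.$$
Outside this event, at most $n(2m+1)+10mn\le13mn$ queries are made. This proves Theorem 2. ∎

**Other symmetric generators.** Suppose $\mathcal G$ is any family of history-independent symmetric generators, and the learner may spend a query to run the true generator on two of its own hypotheses. It can then obtain each $o_i$ directly and attach independent uniform times to all replies. Take $p_\nu(\cdot\mid o)$ to be the posterior under $\nu$, or any distribution on the consistent part of $\operatorname{supp}p$ if $o$ is impossible under $\nu$. Lemma 7 and the comparison argument apply unchanged, and the learner uses at most $n(m+1)$ queries.

## Appendix C. Proof of Theorem 3

**Part (a).** Let $h_1,\dots,h_N$ be the singletons on $[N]$. For each $s\in[N]$, take an order in which $s$ is last. In the timed version, take the uniform distribution on $[N]\setminus\{s\}$.

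Under generator $s$ and target $h_s$, every query $h_i$ with $i\ne s$ receives $(i,0)$, and the law of the arrival time does not depend on $s$. For uniformly random $s$, a learner with $q\le N/2$ queries therefore succeeds with probability at most $1/2$. So it fails with probability at least $1/2$ for some fixed $s$. Under that generator, a uniform target equals $h_s$ with probability $1/N$. The overall failure probability is at least $1/(2N)$.

**Part (b).** Let $N=10k^2$, let the instances be the subsets of $[N]$, and let $h_i(x)=\mathbf 1[i\in x]$. Partition $[N]$ into $k$ groups of size $10k$, and mark $k$ members of each group as *decoys*. For a non-decoy $i$, let $x_i$ consist of $i$ and the decoys of its group.

The order begins with the singletons of all decoys, followed by the sets $x_i$ in some order. In the timed version, each decoy singleton has weight $100k^2$, each $x_i$ has weight $1$, and $\mu$ is proportional to these weights. The family of all such generators has size at most $(N!)^2$, so $K=O(k^2\log k)$.

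Choose the groups and decoys uniformly at random. Order the $x_i$ by independent uniform ranks $r_i\in[0,1]$. Let the target be $h_c$ for a uniform $c\in[N]$. With probability $9/10$, $c$ is not a decoy; condition on this event. We help the learner in three ways:

- At the start, reveal the set $x_c$, the number $r_c$, and all ranks $r_i$ with $i\notin x_c$.
- Declare success if it queries any non-decoy of the target's group.
- If it queries a member of another group, reveal that whole group and its decoys.

For a query in another group, the law of the reply is determined by the revealed information. A query of a decoy $i\in x_c$ receives $(\{i\},0)$. In the timed version this holds except with probability at most $9k/(100k^2)$, in which case we also declare success. Its arrival time has a fixed law.

Thus, after $t$ unsuccessful queries, $c$ is uniform among the unqueried members of $x_c$. The other $9k-1$ non-decoys of its group form a uniform subset of the points outside $x_c$ and the revealed groups. A query in $x_c$ equals $c$ with probability at most $1/(k+1-t)$. A query outside $x_c$ hits the target's group with probability at most
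$$\frac{9k-1}{9k-1+10k(k-1-t)}\le\frac1{k-t}.$$
For $q\le k/5$, the total probability of success is at most
$$\frac1{10}+\frac q{k-q}+\frac{9q}{100k}<\frac12.$$
The same bound therefore holds for some fixed generator in the family. ∎
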